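# Gradient descent for kernel CCA: step sizes alone match every bounded non-adaptive method, with sharp slowdown factors 4 and e

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel canonical correlation analysis (CCA) can be reduced to linear systems with Gram matrices, which Cai, Tang and Wang solve by penalized gradient descent. We compare gradient descent on these systems with an arbitrary non-adaptive polynomial iteration whose residual polynomials are uniformly bounded. For each such competitor and each ε > 0 we construct one sequence of positive step sizes. On every data set and at every step t, the resulting error is at most a constant times the competitor's error at some step n ≥ t/(4+ε). The factor 4 cannot be lowered in general, even with varying regularization parameters. If the competitor is charged its worst error over eigenvalues within a fixed relative tolerance, the factor becomes e+ε. For unpenalized descent, no factor below e works for all tolerances. Both schedules amplify errors in the iterates by O(t²), the best possible order for an accelerated schedule of positive steps.

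**Keywords:** Kernel CCA; Gradient descent; Step size; Residual polynomial; Stability

## 1. Introduction

Canonical correlation analysis, due to Hotelling [11], looks for maximally correlated linear functions of two random vectors. Kernel CCA [2] captures nonlinear dependence by solving

$$\max_{f\in\mathcal H_X,\ g\in\mathcal H_Y}\ \frac{\mathrm{Cov}[f(X),g(Y)]}{\mathrm{Var}[f(X)]^{1/2}\,\mathrm{Var}[g(Y)]^{1/2}}$$

over two reproducing kernel Hilbert spaces. Fukumizu et al. [9] studied its statistical consistency. Chu et al. [7] reduced the empirical problem to linear systems. Cai, Tang and Wang [5] added an $l^2$-penalty, applied gradient descent, and analysed the choice of step size and regularization parameter. A randomized Kaczmarz approach followed in [4].

Faster solvers for such systems are known. Semi-iterative methods [10] and Nesterov's method [14] obtain a quadratic speed-up through momentum. Young [18] obtained it through step sizes alone, given the spectral interval and the number of steps. Lebedev and Finogenov [15] ordered these Chebyshev steps stably. Agarwal et al. [1] bounded all consecutive partial products in that ordering and concatenated schedules of doubling length. Their paper is the closest to ours. For general smooth convex functions, step sizes give some acceleration at every stopping time [19], but provably less than momentum [13,17].

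The schedules of [1,15,18] reproduce one family of polynomials and its worst-case guarantee. We ask whether step sizes can keep pace with an arbitrary method, on each data set and at each stopping time, and at what cost. We answer this for all non-adaptive methods with uniformly bounded residual polynomials.

- Up to a constant factor in the error, gradient descent matches any such method with slowdown $4+\varepsilon$. No choice of step sizes and regularization parameters lowers 4 in general.
- If the competitor's error is maximized over a small relative range of eigenvalues, the slowdown is $e+\varepsilon$. For unpenalized descent, $e$ is optimal as the range shrinks.
- The schedules amplify iterate errors by $O(t^2)$ and gradient errors by $O(t^{2+\varepsilon})$. For accelerated schedules of positive steps the exponent 2 is optimal.

The text of [5] available to us ends before its theorem is stated. We therefore do not quote its constants, and compare instead with all parameter choices in the usual descent range (Proposition 1 and Remark 1).

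Several ingredients are borrowed. The numbers 4 and $e$ are the deterministic and randomized ratios of online bidding [6], whose doubling and logarithmic mixing strategies guide our upper bounds. Bit-reversal orderings of zeros appear in [3,8], and extra zeros are added for stability in [16]. Our damping factors are fast decreasing polynomials in the sense of Ivanov and Totik [12].

Section 2 describes the algorithm and Section 3 states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2. Preliminaries and the algorithm

### 2.1. Preliminaries

Let $K_x,K_y$ be the centered Gram matrices of a sample. Kernel CCA with $l\le\operatorname{rank}(K_xK_y)$ components maximizes $\operatorname{Trace}(W_x^TK_xK_yW_y)$ subject to $W_x^TK_x^2W_x=W_y^TK_y^2W_y=I$. Let $U_1,V_1$ be orthonormal bases of the ranges of $K_x,K_y$, and let $U_1^TV_1=P_1\Sigma P_2^T$ be a singular value decomposition. By [7] (see [5, Lemma 1]), solutions of

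$$K_xW_x=U_1P_1(1:l),\qquad K_yW_y=V_1P_2(1:l)$$

solve this problem. We take the right-hand sides as given and write either system as $KW=T$. Its minimum-norm solution is $W^*=K^+T$.

Fix a known bound $L\ge\|K\|^2$ and put $A=K^2/L$. Let $\mu$ be the least positive eigenvalue of $A$, which the algorithm does not know. Penalized gradient descent starts at $W_0=0$ and sets

$$W_t=W_{t-1}-\eta_t\big(L^{-1}K(KW_{t-1}-T)+\lambda_tW_{t-1}\big).\tag{2.1}$$

Then $W^*-W_t=r_t(A)W^*$, where $r_0=1$ and

$$r_t(x)=\big(1-\eta_t(x+\lambda_t)\big)r_{t-1}(x)+\eta_t\lambda_t.\tag{2.2}$$

From now on $x$ denotes an eigenvalue. Every $x\in(0,1]$ occurs for rank-one Gram matrices, and then $|r_t(x)|$ is exactly the relative error.

### 2.2. Competing methods

A *linear method* is a sequence of real polynomials $(q_n)_{n\ge1}$ with $\deg q_n\le n$ and $q_n(0)=1$. Its error after $n$ steps is $q_n(A)W^*$. This covers every iteration started at zero that combines gradients with coefficients fixed in advance, including (2.1) and momentum methods. It does not cover conjugate gradients.

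The method is *$B$-bounded* if $|q_n|\le B$ on $[0,1]$ for all $n$. By the uniform boundedness principle, some such bound is necessary for convergence for every injective operator $0\le A\le I$ on a Hilbert space.

For a polynomial $q$ and $0<\delta\le1$, write

$$q^{[\delta]}(x)=\max_{(1-\delta)x\le y\le x}|q(y)|.$$

### 2.3. The step sizes

The algorithm is (2.1) with $\lambda_t=0$. Its step sizes are built from a $B$-bounded method, a number $\theta\in(0,1/4)$, and a power of two $J$. All polynomials below are normalized to equal 1 at the origin.

**Step 1 (real zeros).** Replace each zero $z$ of $q_n$ by $\min\{|z|,1\}$, and add zeros at 1 until the degree is $n$. Call the result $\tilde q_n$. Comparing factor by factor gives $|\tilde q_n|\le|q_n|$ on $[0,1]$.

**Step 2 (damping).** Let $\mathcal T_i$ be the Chebyshev polynomial of degree $2^i$ for $[4^{-i},1]$. For $N=2^k$ put

$$G_N=\prod_{i=1}^{k-1}\mathcal T_i^{\,a_i},\qquad a_i=\Big\lfloor\frac{\theta\,2^{k-i}}{\min\{i,k-i\}^2}\Big\rfloor .$$

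Then $\deg G_N\le\theta N\pi^2/3\le4\theta N$.

**Step 3 (epochs).** Each of the times $1,\dots,J$ is an epoch of length one, with polynomial $Q=\tilde q_1$. The remaining times are partitioned into the epochs

$$(jN,(j+1)N],\qquad J\le j<2J,\quad N=1,2,4,\dots$$

For such an epoch let $n=\lceil(1-4\theta)N\rceil$. List the zeros of $\tilde q_{jn}$ in increasing order, and let $p$ have the zeros in positions $j,2j,\dots,nj$. The epoch polynomial is

$$Q(x)=p(x)\,G_N(x)\,(1-x)^{N-n-\deg G_N}.$$

**Step 4 (order).** Let $y_1\le\dots\le y_N$ be the zeros of the polynomial of an epoch $(s,s+N]$. For $0\le i<N$, let $\operatorname{rev}(i)$ reverse the $\log_2N$ binary digits of $i$. Set

$$\eta_{s+1+i}=1/y_{N-\operatorname{rev}(i)}.$$

Given $0<\varepsilon\le1$, we use two parameter choices.

- **Schedule I:** $J=1$ and $1-4\theta=4/(4+\varepsilon)$.
- **Schedule II:** $J$ is the least power of two with $e(1+1/J)^2\le e+\varepsilon/2$, and $1-4\theta=(e+\varepsilon/2)/(e+\varepsilon)$.

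## 3. Theoretical analysis

In Theorems 1–3 and Corollary 1, $(q_n)$ is a $B$-bounded linear method, $0<\varepsilon\le1$, and $M,c>0$ depend only on $B$ and $\varepsilon$. Define

$$\psi(t,x)=\frac{t\sqrt x}{\log^2\big(e+\min\{t\sqrt x,\ 1/\sqrt x\}\big)}.$$

**Theorem 1.** *Under Schedule I, for each $t\ge1$ there is an integer $n(t)\in[t/(4+\varepsilon),\,t]$ such that*

$$|r_t(x)|\le Me^{-c\psi(t,x)}\,|q_{n(t)}(x)|\qquad\text{for all }x\in(0,1].$$

**Theorem 2.** *Under Schedule II, for all $t\ge1$ and all $x,\delta\in(0,1]$,*

$$|r_t(x)|\le M\delta^{-M}e^{-c\psi(t,x)}\max_{t/(e+\varepsilon)\le n\le t}q_n^{[\delta]}(x).$$

To describe stability, put $S_{a,t}(x)=\prod_{a<s\le t}(1-\eta_sx)$. An error made at time $a$ reaches time $t$ multiplied by $S_{a,t}(A)$. With maximum norms on $[0,1]$, define

$$\Lambda_t=\sum_{a=0}^t\|S_{a,t}\|_\infty,\qquad\Lambda_t'=\sum_{a=1}^t\eta_a\|S_{a,t}\|_\infty .$$

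**Theorem 3.** *Under either schedule, $\Lambda_t\le Mt^2$ and $\Lambda'_t\le Mt^{2+\varepsilon}$ for all $t\ge1$.*

Both slowdown factors are sharp. This remains so even if the competitor's step $n$ may depend on the eigenvalue and may be arbitrarily late.

**Theorem 4.** *(i) For every $1\le R<4$ there is a 1-bounded linear method for which no real sequences $(\eta_t),(\lambda_t)$ and no constant $M$ satisfy*

$$|r_t(x)|\le M\sup_{n\ge t/R}|q_n(x)|\qquad\text{for all }x\in(0,1]\text{ and all large }t.$$

*(ii) For every $1\le R<e$ there are a 1-bounded linear method and a $\delta>0$ for which, with $\lambda_t=0$, no real sequence $(\eta_t)$ and no constant $M$ satisfy*

$$|r_t(x)|\le M\sup_{n\ge t/R}q_n^{[\delta]}(x)\qquad\text{for all }x\in(0,1]\text{ and all large }t.$$

The next proposition shows that acceleration needs long steps, and that these force amplification of order $t^2$.

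**Proposition 1.** *(i) If $\eta_t,\lambda_t\ge0$ and $\eta_t(1+\lambda_t)\le2$ for all $t$, then $r_t(x)\ge1-2tx$ on $[0,1]$.*

*(ii) Let all steps be positive and all penalties zero. Suppose that $\|r_t\|_\infty\le B$ and $|r_t(b/t^2)|\le1/2$, where $0<b\le t^2$. Then $\max_{s\le t}\Lambda_s\ge c't^2-1$ and $\Lambda'_t\ge c't^2$, with $c'>0$ depending only on $B$ and $b$.*

For kernel CCA we obtain the following error decomposition.

**Corollary 1.** *Under Schedule I, let $\widetilde W_0=0$ and*

$$\widetilde W_t=\widetilde W_{t-1}-\eta_t\big(L^{-1}K(K\widetilde W_{t-1}-\widetilde T)+E'_t\big)+E_t,$$

*where $\|\widetilde T-T\|_F\le\Delta_0$, $\|E_t\|_F\le\Delta_1$ and $\|E_t'\|_F\le\Delta_2$. Then for every $t\ge1$,*

$$\|\widetilde W_t-W^*\|_F\le Me^{-c\psi(t,\mu)}\|q_{n(t)}(A)W^*\|_F+M\Big(\frac{t\Delta_0}{\sqrt L}+t^2\Delta_1+t^{2+\varepsilon}\Delta_2\Big).$$

**Remark 1.** If $\eta_t,\lambda_t\ge0$ and $\eta_t(1+\lambda_t)\le1$, then (2.2) gives $0\le r_t\le1$. The penalized iteration is then itself an admissible competitor. Every bound on its distance to $W^*$ at step $n(t)$ holds for Schedule I at step $t$, multiplied by the decaying factor $Me^{-c\psi(t,\mu)}$.

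Even the choice $q_n\equiv1$ halves the error within $O(\mu^{-1/2})$ steps and gives $\|KW_t-T\|_F=O(t^{-1})\sqrt L\,\|W^*\|_F$. In the range of Proposition 1(i), halving takes at least $1/(4\mu)$ steps in the worst case, and the residual rate is at best $t^{-1/2}$. These accelerated orders are classical for other methods [10,18]. What is new is the stable comparison with an arbitrary competitor, and its exact cost.

**Remark 2.** A fixed penalty $\lambda>0$ may be wanted to prevent over-fitting. Theorems 1–3 then apply with steps $\eta_t/(1+\lambda)$, with $(A+\lambda I)/(1+\lambda)$ in place of $A$, and with the penalized minimizer in place of $W^*$.

## 4. Proofs of the theoretical results

In Sections 4.1–4.3, $C$ and $c$ are positive constants that depend only on $B,\varepsilon$ and may change from line to line. Put $\gamma(x)=\sqrt x/\log^2(e+1/\sqrt x)$. Then

$$\psi(t,x)=\max\Big\{\frac{t\sqrt x}{\log^2(e+t\sqrt x)},\ t\gamma(x)\Big\}.$$

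Hence $\psi$ is nondecreasing in both variables, and $\psi(st,x)\ge s\psi(t,x)$ for $0<s\le1$. Moreover, for all $C,c>0$ there is a $C'$ with

$$\exp\big(C\log^2(2+t^2x)-c\psi(t,x)\big)\le C'e^{-c\psi(t,x)/2}.\tag{4.1}$$

### 4.1. Polynomial estimates

**Lemma 1.** *$|G_N(x)|\le\exp(1-\theta\psi(N,x)/18)$ for $x\in(0,1]$.*

*Proof.* We have $|\mathcal T_i|\le1$ on $[0,1]$. On $[4^{-i},1]$,

$$|\mathcal T_i|\le1/\cosh\Big(2^i\log\frac{1+2^{-i}}{1-2^{-i}}\Big)\le1/\cosh2<1/e.$$

If $N\sqrt x\le2$, then $\psi(N,x)\le2$ and the claim follows from $|G_N|\le1$. Otherwise choose $1\le i\le k-1$ with $4^{-i}\le x\le4^{1-i}$, and let $v=\min\{N\sqrt x,1/\sqrt x\}$. Then $2^{k-i}\ge N\sqrt x/2$ and $\min\{i,k-i\}\le1+\log_2v\le3\log(e+v)$. Thus $a_i\ge\theta\psi(N,x)/18-1$, while $|G_N(x)|\le e^{-a_i}$. ∎

Part (a) of the next lemma is classical. A count related to (b) appears in [17, Lemma 2.2].

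**Lemma 2.** *Let $P$ be a polynomial of degree $N$.*

*(a) If $z\in\mathbb C$ is within distance $h$ of an interval $I$, then $|P(z)|\le e^{2N\sqrt{h/|I|}}\max_I|P|$.*

*(b) If $P(0)=1$, $|P|\le B$ on $[0,1]$, and the zeros of $P$ are $0<y_1\le\dots\le y_N$, then $y_k\ge k^2/(4eBN^2)$.*

*Proof.* (a) Map $I$ affinely onto $[-1,1]$, and let $\zeta$ be the image of $z$. Bernstein's inequality states that $|P(z)|\le e^{Ng}\max_I|P|$, where $g\ge0$ and $2\cosh g=|\zeta-1|+|\zeta+1|$. Here $1+g^2/2\le\cosh g\le1+2h/|I|$.

(b) At $z=-eBy_k$, all factors $1-z/y_i$ are at least 1, and $k$ of them are at least $eB$. So $(eB)^k\le Be^{2N\sqrt{eBy_k}}$ by (a). Since $B\ge1$, the claim follows. ∎

The key estimate says that keeping every $j$th zero nearly takes a $j$th root of the polynomial, however the zeros are clustered.

**Lemma 3.** *Let $P(x)=\prod_{k=1}^{jn}(1-x/y_k)$ with $0<y_1\le\dots\le y_{jn}$. For $1\le a\le j$ and $x,h>0$,*

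$$\prod_{i=1}^{n-1}\Big|1-\frac x{y_{a+ij}}\Big|\le\Big(1+\frac xh\Big)^2|P(x+\mathrm ih)|^{1/j}.$$

*Proof.* Put $z=x+\mathrm ih$ and $f(y)=\log|1-z/y|$, with $f(\infty)=0$. Since $|1-z/y|^2=1-2x/y+|z|^2/y^2$, the function $f$ decreases up to $y^*=|z|^2/x$ and increases afterwards. Its minimum is $\log(h/|z|)\ge-\log(1+x/h)$.

Set $y_k=\infty$ for $k>jn$, and form the index groups $\Gamma_i=(a+(i-1)j,\ a+ij]$ for $1\le i\le n$. Let $1\le i<n$. If $y_{a+ij}\le y^*$, then $f(y_{a+ij})$ is at most the mean of $f(y_k)$ over $\Gamma_i$. Otherwise it is at most the mean over $\Gamma_{i+1}$.

The first case holds for an initial segment of values of $i$, so no group is used twice. The unused indices are $1,\dots,a$ and one group, at most $2j$ in all. Therefore

$$j\sum_{i=1}^{n-1}f(y_{a+ij})\le\log|P(z)|+2j\log(1+x/h).$$

Finally, $|1-x/y|\le|1-z/y|$. ∎

**Lemma 4.** *For the epoch $(jN,(j+1)N]$, with $n$ as in Step 3, and for $x,\delta\in(0,1]$,*

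$$|Q(x)|\le C\delta^{-2}e^{-c\psi(N,x)}\big(q_{jn}^{[\delta]}(x)\big)^{1/j}.$$

*Proof.* Let $P=\tilde q_{jn}$, with zeros $y_k$. As $j<2J$, Lemma 2(b) gives $y_k\ge ck^2/n^2$. Write $P=P_1P_2$, where $P_1$ contains the zeros $y_k\le2x$. Put $h=\delta x/(1+n^2x)$ and $z=x+\mathrm ih$.

Since $\deg P_1\le Cn\sqrt x$, Lemma 2(a) on $[(1-\delta)x,x]$ gives $|P_1(z)|\le CP_1^{[\delta]}(x)$.

For $y>2x$ we have $(y-x)^2\ge xy/2$, so $|1-z/y|\le(1-x/y)e^{h^2/(xy)}$. Since $\sum_k1/y_k\le Cn^2$ and $n^2h^2/x\le1$, this gives $|P_2(z)|\le CP_2(x)$.

The polynomial $P_2$ is positive and nonincreasing on $[0,x]$. Hence $|P(z)|\le CP^{[\delta]}(x)\le Cq_{jn}^{[\delta]}(x)$. Lemma 3 with $a=j$, together with $|1-x/y_j|\le1+Cn^2x$, yields

$$|p(x)|\le C\delta^{-2}(1+n^2x)^3\big(q_{jn}^{[\delta]}(x)\big)^{1/j}.$$

Multiply by the bound of Lemma 1 and use (4.1). ∎

Taking $\delta=1$ shows that every epoch polynomial of degree $N$ satisfies

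$$|Q(x)|\le Ce^{-cN\gamma(x)}\qquad(0<x\le1).\tag{4.2}$$

For the first $J$ epochs this is immediate from $|\tilde q_1|\le B$.

### 4.2. Products over consecutive steps

Let $\langle s\rangle$ denote the largest power of two dividing $s$.

**Lemma 5.** *There is a constant $H\ge8$, depending only on $B,\varepsilon$, with $1\le\eta_s\le H\langle s\rangle^2$ for all $s$. For $1\le a<t$, put $\ell=t-a$ and $D=\max_{a<s\le t}\langle s\rangle$. Then for $x\in(0,1]$,*

$$|S_{a,t}(x)|\le(1+D^2x)\exp\big(C\log^2(2+\ell^2x)-c\ell\gamma(x)\big).$$

*Proof.* **Size of the steps.** Let $s$ have position $i\in[0,N)$ in its epoch. If $s$ is not the last time of the epoch and $\langle s\rangle=2^v$, then the digit of $i$ with weight $2^v$ is zero. Hence $N-\operatorname{rev}(i)\ge N/(2\langle s\rangle)$. This also holds at the last time, where $\langle s\rangle\ge N$. Lemma 2(b) and (4.2) give $\eta_s\le H\langle s\rangle^2$. All zeros lie in $(0,1]$, so $\eta_s\ge1$.

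**One dyadic interval.** Let $I=(id,(i+1)d]$, where $i\ge1$ and $d$ is a power of two. Let $I^\circ$ be $I$ without its last element. We claim that

$$\prod_{s\in I^\circ}|1-\eta_sx|\le C(1+d^2x)^Ce^{-cd\gamma(x)}.\tag{4.3}$$

Suppose first that $I$ lies in an epoch of length $N$. By bit reversal, the indices of the zeros used in $I$ form a full residue class modulo $N/d$ in $\{1,\dots,N\}$. The smallest index is used last. By Lemma 3 with $h=d^{-2}$, the left side of (4.3) is at most

$$(1+d^2x)^2\,|Q(x+\mathrm id^{-2})|^{d/N}.$$

Lemma 2(a) on $[x/4,1]$ and (4.2) give $|Q(x+\mathrm id^{-2})|\le Ce^{3N/d-cN\gamma(x/4)}$. Since $\gamma(x/4)\ge\gamma(x)/8$, (4.3) follows.

Otherwise $I$ is a union of epochs. There are at most $J$ of them, because $I$ lies in some interval $(2^k,2^{k+1}]$. Multiply their bounds, and bound the factor at each interior endpoint by $1+Hd^2x$. This proves (4.3).

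**A general interval.** Partition $(a,t]$ into maximal dyadic intervals. There are at most two of each length, and (4.3) applies to all of them because $a\ge1$.

Let $d_0$ be the largest power of two with $Hd_0^2x\le8$, or $d_0=1$ if there is none. Then $2/H\le d_0^2x\le1$. If $d_0\nmid s$, then $\eta_sx\le2$ and so $|1-\eta_sx|\le1$.

Call a piece *long* if its length is at least $d_0$. There are at most $C\log(2+\ell^2x)$ long pieces. The short pieces have total length below $2d_0$. They contain at most one multiple of $d_0$, since every multiple $s\in[a+d_0,t]$ lies in a long piece.

Apply (4.3) to the long pieces. As $d_0\gamma(x)\le1$, the product of these bounds is at most $\exp(C\log^2(2+\ell^2x)-c\ell\gamma(x))$.

The only remaining factors that can exceed 1 belong to the last times of the long pieces and to at most one further time. At most one $s\in(a,t]$ has $\langle s\rangle\ge\ell$, and its factor is at most $1+HD^2x$. Each of the others contributes at most $1+H\ell^2x$, and there are at most $C\log(2+\ell^2x)$ of them. This proves the lemma. ∎

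Since $|1-\eta_1x|\le B$, it follows in particular that

$$|S_{a,b}(x)|\le\exp\big(C\log^2(2+t^2x)\big)\qquad(0\le a\le b\le t).\tag{4.4}$$

### 4.3. Upper bounds

**Proof of Theorem 1.** For $t\le2$ we have $r_t=\tilde q_1^{\,t}$, and $n(t)=1$ works. Otherwise choose the power of two $N$ with $2N<t\le4N$, and put $n(t)=\lceil4N/(4+\varepsilon)\rceil$. This integer lies in the required range.

Write $r_t=S_{0,N}\,Q\,S_{2N,t}$, where $Q$ belongs to the epoch $(N,2N]$. Here $j=1$, so $|Q|\le|q_{n(t)}|\,|G_N|$. The result follows from Lemma 1, the inequality $\psi(N,x)\ge\psi(t,x)/4$, (4.4) and (4.1). ∎

**Proof of Theorem 2.** Put $R=e+\varepsilon/2$, and let $E\le B$ be the maximum in the statement.

Suppose that $t\ge RJ$. Let $s_1$ be the first epoch endpoint that is at least $t/R$, and $s_2$ the last that is at most $t$. From time $J$ on, consecutive endpoints have ratio $1+1/j\le1+1/J$. Hence $s_2/s_1\ge R/(1+1/J)^2\ge e$. Summing over the epochs in $(s_1,s_2]$ gives

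$$\sigma:=\sum\frac1j\ \ge\ \sum\log\Big(1+\frac1j\Big)=\log\frac{s_2}{s_1}\ \ge\ 1.$$

Each of these epochs has length $N\ge t/(2JR)$, so there are at most $2JR$ of them. Each uses a polynomial $q_{jn}$ with $t\ge jn\ge(1-4\theta)t/R=t/(e+\varepsilon)$. Multiplying the bounds of Lemma 4 gives

$$|S_{s_1,s_2}(x)|\le C\delta^{-C}e^{-c\psi(t,x)}E^\sigma,$$

and $E^\sigma\le B^{\sigma-1}E\le CE$. Bound $S_{0,s_1}$ and $S_{s_2,t}$ by (4.4), and apply (4.1).

If $t<RJ$, then $|r_t(x)|$ and $\psi(t,x)$ are at most $C$. Bernstein's inequality, as stated in the proof of Lemma 2, applies at $z=0$ with $I=[(1-\delta)x,x]$ and $e^g\le4/\delta$. It gives $1=q_t(0)\le(4/\delta)^tE$. Enlarging $M$ covers these $t$. ∎

**Proof of Theorem 3.** By Theorem 1, or Theorem 2 with $\delta=1$, we have $\|S_{0,t}\|_\infty\le C$. Also $S_{t,t}=1$ and $\eta_t\le Ht^2$. It remains to treat $1\le a<t$.

In the notation of Lemma 5, put $u=\ell\sqrt x$ and $w=\log(e+\ell)$. Then

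$$|S_{a,t}(x)|\le(1+D^2/\ell^2)\exp\big(C\log^2(2+u^2)-c\ell\gamma(x)\big).$$

If $u\ge w^4$, then $\ell\gamma(x)\ge u/w^2\ge\sqrt u$ and the exponential is bounded. If $u<w^4$, the exponential is at most $\exp(C\log^2(2+w^8))=O(\ell^{\varepsilon/2})$. Thus

$$\|S_{a,t}\|_\infty\le C\ell^{\varepsilon/2}(1+D^2/\ell^2).$$

Since $D\le t$ and $\varepsilon\le1$, summing over $\ell$ gives $\Lambda_t\le Ct^2$.

For $\Lambda'_t$ we must bound $t^{\varepsilon/2}\sum_{a<t}\langle a\rangle^2(1+D^2/\ell^2)$. Note that $\sum_{a\le t}\langle a\rangle^2\le2t^2$. If $\langle a\rangle>\ell$, then $D\le\ell$, so these terms sum to at most $4t^2$.

For the other terms fix $\langle a\rangle=2^v$. The corresponding values of $\ell$ are at least $2^v$ and at least $2^v$ apart, so $\sum4^v/\ell^2\le2$. There are at most $1+\log_2t$ values of $v$. Hence $\Lambda'_t\le Ct^{2+\varepsilon/2}\log(2t)\le Mt^{2+\varepsilon}$. ∎

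**Proof of Corollary 1.** Let $\varphi_t$ be the polynomial $(1-r_t(x))/x$. Unrolling the iteration gives

$$\widetilde W_t-W^*=-r_t(A)W^*+\varphi_t(A)L^{-1}K(\widetilde T-T)+\sum_{a=1}^tS_{a,t}(A)(E_a-\eta_aE'_a).$$

The columns of $W^*$ lie in the range of $A$, so Theorem 1 bounds the first term. Theorem 3 bounds the last. Markov's inequality $\|r_t'\|_\infty\le2t^2\|r_t\|_\infty$ gives

$$|1-r_t(x)|\le C\min\{1,t^2x\}\le Ct\sqrt x.$$

Hence $\sqrt x\,|\varphi_t(x)|\le Ct$, which bounds the middle term. ∎

### 4.4. Lower bounds

A general linear method can move its zeros, while unpenalized gradient descent keeps every zero it has used. We exploit this with points that accumulate very quickly. A zero at a later point then helps at all earlier points, but a zero at an earlier point is almost useless later.

Fix $0<\alpha\le1/2$ and $h_0=1/8$. For $i\ge1$ put

$$h_i=(h_{i-1}/8)^{1/\alpha},\qquad x_i=\tfrac12+h_i,\qquad Z_i=\{z\in\mathbb C:|z-x_i|\le h_i/2\}.$$

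The discs $Z_i$ are disjoint, $h_i^\alpha\le1/64$, and $|1-x/x_i|\le1$ on $[0,1]$. If $b\ge2$ and $|x-x_i|\le h_i^b$, then

$$|1-x/x_i|\le h_i^{(1-\alpha)b},\qquad|1-x/x_{i'}|\le4h_i\le h_i^{1-\alpha}\quad(i'>i).\tag{4.5}$$

**Lemma 6.** *Let $r(x)=\prod_{k=1}^t(1-\eta_kx)$ with complex $\eta_k$. Suppose $r$ has at least $s$ zeros in $Z_1\cup\dots\cup Z_{i-1}$ and exactly $\nu$ zeros in $Z_i$, counted with multiplicity. Then for $b\ge2$,*

$$\max_{[x_i,\,x_i+h_i^b]}|r|\ \ge\ h_i^{(1+\alpha)t-s+(b-1)\nu}.$$

*If $\nu=0$, the same bound holds for $|r(x_i)|$.*

*Proof.* Let $x$ lie in the interval. Every zero $z$ satisfies $|1-x/z|\ge\frac12\min\{1,|x-z|\}$.

A zero in an earlier disc has $|x-z|\ge h_{i-1}/4$, so its factor is at least $h_i^\alpha$. Any zero outside $Z_i$ has $|x-z|\ge h_i/4$, so its factor is at least $h_i^{1+\alpha}$. The latter bound also holds for factors with $\eta_k=0$.

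A zero in $Z_i$ has factor at least $|x-z|$. By Chebyshev's theorem, a monic polynomial of degree $\nu$ has modulus at least $(h_i^b/4)^\nu\ge h_i^{(b+\alpha)\nu}$ at some point of the interval. Multiply the bounds at that point. If $\nu=0$, any point will do. ∎

Below we use that $t=\lfloor Rn\rfloor$ with $R\ge1$ implies $\lceil t/R\rceil=n$.

**Proof of Theorem 4(i).** We first treat zero penalties, allowing complex steps. Choose $\beta>0$ with $R':=4-13\beta>R$, and put $\alpha=(R'-R)/9$.

**The competitor.** It runs in phases. A phase has a starting time $N\ge5/\beta$ and an offset $i_0$. Put

$$w(n)=\beta\log_+\frac n{4N},\qquad d(n)=\lfloor nw(n)\rfloor,\qquad n^*=\lceil4Ne^{4/\beta}\rceil,$$

$$q_n(x)=\prod_{i=d(n)+1}^{d(n)+n}\Big(1-\frac x{x_{i_0+i}}\Big)\qquad(N\le n<4n^*).$$

The next phase starts at time $4n^*$, with offset equal to the largest index used so far. The first phase has offset 0, and $q_n=1$ before it. This method is 1-bounded.

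Fix a phase and $1\le i\le5n^*$. Let $n=n_i$ be the least $n\ge N$ with $n+d(n)\ge i$. Then $n_i\le n^*$, and $n_i$ is nondecreasing in $i$. Writing $h=h_{i_0+i}$, we claim that

$$\sup_{m\ge n}|q_m(x_{i_0+i})|\le h^{(1-\alpha)(R'n-i+1)}.\tag{4.6}$$

Let $m\ge n$ with $q_m(x_{i_0+i})\ne0$. All $m$ zeros of $q_m$ then have index above $i_0+i$. By (4.5) it suffices to show $m+i\ge R'n+1$, which is clear if $m\ge4n$.

If $m<4n$, then $m$ lies in the same phase and $mw(m)\ge i$. This forces $m>4N$ and hence $n>N$. Minimality of $n$ gives $i\ge(n-1)(1+w(n-1))$. Put $v=w(n-1)+3\beta$. Since $m\le8(n-1)$, we have $w(m)\le v$ and so $m\ge i/v$. Therefore

$$m+i\ge(n-1)(1-3\beta)\frac{(1+v)^2}{v}\ge(4-12\beta)(n-1)\ge R'n+1,$$

where the last step uses $\beta n\ge5$. This proves (4.6).

**The contradiction.** Suppose the inequality in (i) holds. Choose a phase so late that the inequality holds for all $t\ge N$ and $64^N>M$. We show by induction on $i\le5n^*$ that $r_t$, with $t=\lfloor Rn_i\rfloor$, has a zero in each of $Z_{i_0+1},\dots,Z_{i_0+i}$.

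The first $i-1$ discs contain zeros by the induction hypothesis, since zeros persist. If $Z_{i_0+i}$ contained none, Lemma 6 and (4.6) would give

$$M\ge h^{(1+\alpha)t-i+1-(1-\alpha)(R'n_i-i+1)}\ge h^{(R-R'+8\alpha)n_i}=h^{-\alpha n_i}\ge64^N,$$

which is false. At $i=5n^*$ we obtain $5n^*$ zeros of a nonzero polynomial of degree below $4n^*$, a contradiction.

**Penalties.** Take the method just built for some $R_1\in(R,4)$. Replace it by $\hat q_n=(1-x)q_{n-1}$, with $q_0=1$. Suppose the inequality in (i) holds for $\hat q_n$ and $R$. Then $r_t(1)=0$ for all large $t$, so (2.2) forces $\eta_t\lambda_t=0$ for all $t$ beyond some $t_0$.

Since $r_{t_0}(0)=1$ and $\deg r_{t_0}\le t_0$, the polynomial $r_{t_0}$ is a product of $t_0$ factors $1-\eta x$ with complex $\eta$. So for $t\ge t_0$ the $r_t$ come from an unpenalized complex schedule. As $t/R-1\ge t/R_1$ for large $t$, this schedule satisfies the inequality for $q_n$ and $R_1$. That was excluded above. ∎

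**Proof of Theorem 4(ii).** For an integer $b\ge2$ put $\rho=b/(b-1)$ and $u=\rho^{1-b}$. Since $u\to1/e$ as $b\to\infty$, we can fix $b$ with $Ru<1$. Choose $\alpha$ so small that

$$g:=1-2\alpha-(1+\alpha)^2Ru>0.$$

Fix an integer $k^*\ge(b-1)/g$, and let $\delta=h_{k^*}^b$.

**The competitor.** For $1\le k\le k^*$ and $k-b+1\le i\le k+1$, put $\tau_{k,i}=\rho^i(k+1-i)/b$. For $i\le k$ in this range, put $m_{k,i}=\tau_{k,i}-\tau_{k,i+1}$. Direct calculation gives

$$m_{k,i}\ge0,\qquad b\,m_{k,i}+\sum_{i<i'\le k}m_{k,i'}=\rho^i,\qquad\sum_im_{k,i}=u\rho^k.\tag{4.7}$$

For a large number $N$ define

$$F_k(x)=\prod_{i=\max\{1,k-b+1\}}^k(1-x/x_i)^{\lceil Nm_{k,i}\rceil}.$$

Its degree is at most $Nu\rho^k+b$. By (4.5) and (4.7),

$$|F_k(x)|\le h_i^{(1-\alpha)N\rho^i}\qquad\text{whenever }1\le i\le k\text{ and }|x-x_i|\le h_i^b.\tag{4.8}$$

For $i<k-b+1$ this uses $u\rho^k\ge\rho^i$.

The method again runs in phases. Let $F$ be the last polynomial of the previous phase, with $F=1$ initially and $q_n=1$ before the first phase. Put $n_k=\deg F+b+\lceil Nu\rho^k\rceil$. Choose $N$ so large that the $n_k$ increase strictly, exceed those of the previous phase, and satisfy $n_k\le(1+\alpha)Nu\rho^k$.

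From time $n_k$ until the next change, set $q_n=FF_k$. This method is 1-bounded. Every $q_n$ with $n\ge n_k$ contains a factor $F_{k'}$ of this phase with $k'\ge k$. So (4.8) gives

$$\sup_{n\ge n_k}q_n^{[\delta]}(x)\le h_k^{(1-\alpha)N\rho^k}\qquad(x_k\le x\le x_k+h_k^b).\tag{4.9}$$

**The contradiction.** Suppose the inequality in (ii) holds, and consider a late phase. Let $t_k=\lfloor Rn_k\rfloor$, and let $\nu_k$ count the zeros of $r_{t_k}$ in $Z_k$. Put $s_0=0$ and $s_k=\nu_1+\dots+\nu_k$. Zeros persist, so $r_{t_k}$ has at least $s_{k-1}$ zeros in earlier discs, and $s_k\le t_k$.

When $N$ is large enough to absorb $M$, Lemma 6 and (4.9) give

$$(1+\alpha)t_k-s_{k-1}+(b-1)\nu_k\ge(1-2\alpha)N\rho^k.$$

Hence $(b-1)s_k-b\,s_{k-1}\ge gN\rho^k$, that is,

$$\frac{s_k}{\rho^k}-\frac{s_{k-1}}{\rho^{k-1}}\ge\frac{gN}{b-1}.$$

Summing over $k\le k^*$ gives $s_{k^*}\ge N\rho^{k^*}>t_{k^*}$, a contradiction. ∎

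**Proof of Proposition 1.** (i) By (2.2),

$$1-r_t=\big(1-\eta_t(x+\lambda_t)\big)(1-r_{t-1})+\eta_tx.$$

The multiplier has modulus at most 1 and $\eta_t\le2$. So $|1-r_t(x)|\le2tx$ by induction.

(ii) If $x\sum_{s\le t}\eta_s<1/2$, then $r_t(x)\ge1-x\sum_{s\le t}\eta_s>1/2$. Hence $\sum_{s\le t}\eta_s\ge t^2/(2b)$. By Lemma 2(b), the $k$th largest step is at most $4eBt^2/k^2$. So for every $k\ge1$,

$$\sum_{s\le t}\eta_s\le k\max_{s\le t}\eta_s+4eBt^2/k.$$

Taking $k=\lceil16eBb\rceil$ gives a step $\eta_s\ge t^2/(4bk)$. Finally $\Lambda_s\ge\|S_{s-1,s}\|_\infty\ge\eta_s-1$ and $\Lambda_t'\ge\eta_sS_{s,t}(0)=\eta_s$. ∎

## 5. Conclusion

On the linear systems of kernel CCA, step sizes alone reproduce any bounded non-adaptive method at every stopping time, with polynomial error amplification. The threshold for the slowdown is 4 when the comparison is made at exact eigenvalues, with or without penalties. It is $e$ for unpenalized descent when an arbitrarily small relative tolerance is allowed.

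The results concern the optimization error of the empirical problem and do not address statistical error. The constants $M$ and $c$ have not been optimized, and we report no experiments. We leave open whether varying penalties can lower the factor $e$.
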